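# How Much Must a Policy Remember? Limits of Low-Dimensional Representations for Multi-Step Transition Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2026) show that when $K$-step transition predictions arrive in blocks, the optimal value of a discounted MDP has one coordinate per state. They ask whether predictions refreshed every period admit a similarly small representation. We study how many bits are needed to describe an $\varepsilon$-optimal policy, allowing any encoding and unlimited computation. Let $H=(1-\gamma)^{-1}$. Under block feedback, $\widetilde O(|\mathcal S|)$ bits suffice if $K=1$ or if the predictions cover all actions or none. In every other case, the answer is $\widetilde\Theta(\min\{|\mathcal S|,H^3/\varepsilon^2\})$ bits for each uncovered transition row. A policy must therefore be as large as the smaller of the transition model and a minimax-optimal training set, and model-free learning is impossible at any sample size. Under receding-horizon planning, $\widetilde\Omega(|\mathcal S|\gamma^{2K}H^3/\varepsilon^2)$ bits are necessary for every $K\ge2$, even with full coverage and a known base MDP. This bound can be exponential in the number of states. It is tight for $K=2$, and for every $K$ when prediction tables are sparse.

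## 1 Introduction

A controller that uses forecasts has two sources of information. One is the forecast it receives during operation. The other is whatever it has stored about the system. In an ordinary Markov decision process (MDP), the stored part can be very small, since one action per state suffices however complicated the dynamics are.

Lu et al. (2026) give evidence that this economy survives multi-step transition predictions. In their *block-feedback* (BF) protocol, predictions for a subset of actions arrive once every $K$ periods, and the optimal value solves a Bellman equation on the original state space. Their algorithm, BF–BOLA, attains the minimax sample complexity.

However, two questions about the reach of this representation remain. First, the deployed BF–BOLA policy consults an estimate of every uncovered transition row in addition to the value vector. In ordinary MDPs, model-free algorithms avoid such storage without losing sample efficiency, so one may hope for the same improvement here. Second, Lu et al. close by asking whether *receding-horizon* (RH) planning, in which the prediction window advances every period, has a low-dimensional representation that preserves the benefit of the extra updates.

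In this work, we answer both questions negatively and quantify the storage required. The lower bounds use no complexity assumption. They apply equally to value tables, stored samples, and neural networks.

### 1.1 Main Contributions

#### 1.1.1 Storage under Block Feedback

Let $\mathcal U$ be the set of uncovered state-action pairs. With partial coverage and $K\ge2$, we show that an $\varepsilon$-optimal policy needs
$$\Omega\big(|\mathcal U|\min\{|\mathcal S|,H^3/\varepsilon^2\}\big)$$
bits, and that this is sufficient up to logarithmic factors. The first term is the size of the uncovered transition model. The second is the minimax number of environment samples. Predicting a single action two steps ahead can thus raise the storage from $\widetilde O(|\mathcal S|)$ to $\Omega(|\mathcal S|^2|\mathcal A|)$.

#### 1.1.2 Storage under Receding-Horizon Planning

With full coverage, BF needs $O(|\mathcal S|\log(H^2/\varepsilon))$ bits. We show that RH needs $\widetilde\Omega(|\mathcal S|\gamma^{2K}H^3/\varepsilon^2)$ bits, already with three actions and $O(K\log(H^2/\varepsilon))$ states. We also give models in which RH gains $\Omega(H/\log H)$ over BF, while policies of $|\mathcal S|H$ bits keep at most one percent of this gain.

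#### 1.1.3 Matching Upper Bounds

A single argument shows that storing samples attains these rates under both protocols. For RH, it suffices to store $\widetilde O(\gamma^{2K}H^3/\varepsilon^2)$ prediction tables. When $K=2$, each table can be replaced by one vector in $\mathbb R^{\mathcal S}$.

### 1.2 Related Literature

#### 1.2.1 Planning with Lookahead

Averaged Bellman equations on the original state space are known for i.i.d. contexts (Pla et al., 2026a) and for blocks (Merlis, 2026; Lu et al., 2026). Merlis (2026) also shows that a class of model predictive controllers can be far from optimal under rolling lookahead.

The closest work on RH is by Pla et al. (2026b). They prove that exact planning is NP-hard at every fixed rational discount factor and give an approximation scheme based on sampled tables. For exact lookahead, it stores $\widetilde O(K|\mathcal S||\mathcal A|H^6/\varepsilon^2)$ tables in our normalization and is accurate at every window. Our RH upper bound uses their empirical MDP with far fewer tables, for the weaker criterion of Lu et al., which averages over the initial window. None of these results gives a lower bound on the size of a general policy.

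#### 1.2.2 Model-Free and Model-Based RL

Strehl et al. (2006) call an algorithm model-free if it uses $o(|\mathcal S|^2|\mathcal A|)$ space. Without predictions, $\widetilde O(|\mathcal S||\mathcal A|)$ space is compatible with minimax sample complexity (Sidford et al., 2018; Chen et al., 2026).

Objectives revealed after training are known to demand more knowledge of the dynamics. Jin et al. (2020) prove this for the sample complexity of reward-free exploration, and Richens et al. (2025) extract a transition model from a goal-conditioned policy. Our BF construction follows the same principle, but the reward is fixed and the prediction plays the role of the objective. The required number of bits, including its cubic horizon dependence, does not follow from those results.

#### 1.2.3 Sketching

Our information bound is a version of the indexing argument from one-way communication (Kremer et al., 1999). The RH construction is inspired by Li et al. (2021), who use Fourier analysis in logarithmic dimension to prove an $\widetilde\Omega(d/\varepsilon^2)$ bound for sketching $x\mapsto\|Ax\|_1$ on $\mathbb R^d$. We extract a parity through second differences of a hinge function, a device familiar from option pricing (Breeden and Litzenberger, 1978). A single such query would give only $H^2/\varepsilon^2$. We obtain the third power of $H$ by making each query relevant with probability about $1/H$ and posing about $H$ queries along one trajectory.

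## 2 Model and Description Length

### 2.1 Transition Predictions

We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$ and $\gamma\in[1/2,1)$. A set $\mathcal A^-\subseteq\mathcal A$ of actions is *covered*, and $\mathcal U=\mathcal S\times(\mathcal A\setminus\mathcal A^-)$. For an accuracy $\varepsilon\in(0,H]$, write
$$\Lambda:=\log_2(H^2/\varepsilon)\ge1 .$$
The letters $c,C$ denote positive universal constants. Tildes hide factors polylogarithmic in $|\mathcal S|,|\mathcal A|,H,1/\varepsilon$.

Each period $t$ has an exogenous random *table* $\sigma_t\in\Delta(\mathcal S)^{\mathcal S\times\mathcal A^-}$ whose mean agrees with $P$. Given all tables and the past, the next state has law $\sigma_t(\cdot\mid s,a)$ if $a$ is covered and $P(\cdot\mid s,a)$ otherwise. As in Lu et al. (2026), the rows of a table may be dependent. A table is *exact* if its rows are point masses.

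### 2.2 Decision Protocols

**Block feedback.** The blocks $(\sigma_{bK},\dots,\sigma_{bK+K-1})$ are i.i.d. with law $\mu$, and block $b$ is revealed at time $bK$. Lu et al. also require that policies ignoring the predictions experience the base MDP. This holds whenever the tables are i.i.d., as they are in our lower bounds.

**Receding-horizon planning.** All actions are covered and the tables are i.i.d. with law $\nu$. At time $t$, the tables through $\sigma_{t+K-1}$ have been revealed.

A policy may randomize and may depend on everything observed so far. Its value $V^\pi(s)$ is its expected discounted return from $s$, averaged over all tables. It is *$\varepsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\varepsilon$, where $V^*$ is the optimum under the same protocol.

Let $\omega_t$ be the current block and phase under BF, and the current window of $K$ tables under RH. Then $X_t=(s_t,\omega_t)$ is the state of an ordinary MDP, which we call the augmented MDP.

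### 2.3 Description Length

**Definition 2.1 (Description length).** Consider a class of models sharing $\mathcal S,\mathcal A,\mathcal A^-,K,\gamma$ and $r$. Its *description length* is the minimum of $\log_2|\Pi|$ over sets $\Pi$ of policies that contain an $\varepsilon$-optimal policy for every model in the class. We write $B^{\rm BF}_\varepsilon$ and $B^{\rm RH}_\varepsilon$ for the supremum over such classes with the given $\mathcal S,\mathcal A,\mathcal A^-,K,\gamma$.

Equivalently, an encoder who knows the model writes down a string of bits, and a fixed decoder turns it into a policy. Rewards, computation, and memory used during execution are all free. In particular, the policy may keep learning after deployment.

| Protocol | Setting | Description length |
|---|---|---|
| BF | $K=1$, full coverage, or no coverage | $\widetilde O(\lvert\mathcal S\rvert)$ |
| BF | $K\ge2$, partial coverage | $\widetilde\Theta(\lvert\mathcal U\rvert\min\{\lvert\mathcal S\rvert,H^3/\varepsilon^2\})$ |
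| RH | $K=2$ | $\widetilde\Theta(\lvert\mathcal S\rvert H^3/\varepsilon^2)$ |
| RH | $K\ge2$, tables with $\widetilde O(\lvert\mathcal S\rvert)$ nonzero entries | $\widetilde\Theta(\lvert\mathcal S\rvert\gamma^{2K}H^3/\varepsilon^2)$ |

*Table 1: Bits needed by an $\varepsilon$-optimal policy, in the parameter ranges of Sections 3 and 4.*

## 3 Description Length under Block Feedback

We first record the cases in which the Bellman equation yields a small policy.

**Proposition 3.1 (Compact Cases).** *If $K=1$ or $\mathcal A^-\in\{\varnothing,\mathcal A\}$, then $B^{\rm BF}_\varepsilon=O(|\mathcal S|(\Lambda+\log|\mathcal A|))$. Under full coverage, $O(|\mathcal S|\Lambda)$ bits suffice.*

See Appendix C.1 for the proof. The next theorem covers all other choices of horizon and coverage.

**Theorem 3.1 (Lower Bound for Block Feedback).** *Suppose $K\ge2$, $\varnothing\ne\mathcal A^-\ne\mathcal A$, $|\mathcal S|\ge C$, $|\mathcal A|\le e^{c|\mathcal S|}$, and $0<\varepsilon\le cH$. Then*
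$$B^{\rm BF}_\varepsilon\ \ge\ c\,|\mathcal U|\min\Big\{|\mathcal S|,\frac{H^3}{\varepsilon^2}\Big\}.$$
*The bound holds on a class with a single, known prediction law. If at least two actions are uncovered, the predictions in this class are exact.*

In the hard instance, an uncovered row spreads over many successors. The prediction for the following period marks a small random set of them as winning or losing and sends the rest to another decision state. The policy must compare the mass of the winners with that of the losers. Since the marked set changes from round to round, no short summary of the row is adequate. The proof is in Appendix A.2.

**Theorem 3.2 (Upper Bound for Block Feedback).** *For every $K$ and $0<\varepsilon\le1$,*
$$B^{\rm BF}_\varepsilon=\widetilde O\big(|\mathcal S|+|\mathcal U|\min\{|\mathcal S|,H^3/\varepsilon^2\}\big).$$

See Appendix C.3 for the proof. BF–BOLA draws $\widetilde O(|\mathcal U|H^3/\varepsilon^2)$ transition samples (Lu et al., 2026, Theorem 5.1). When $|\mathcal S|\ge H^3/\varepsilon^2$, Theorem 3.1 shows that this training set cannot be compressed by more than logarithmic factors. For smaller state spaces, it gives the following.

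**Corollary 3.1 (No Model-Free Learning).** *Assume the conditions of Theorem 3.1 and $\varepsilon^2\le H^3/|\mathcal S|$. Consider a learner whose final memory state determines its policy. If that policy is $\varepsilon$-optimal with positive probability on every model, the learner needs $c|\mathcal S|^2|\mathcal A\setminus\mathcal A^-|$ bits of memory, regardless of its sample size.*

Indeed, the policies determined by its possible memory states form a set $\Pi$ as in Definition 2.1.

## 4 Description Length under Receding-Horizon Planning

Under full coverage, BF summarizes everything beyond the current block by one averaged vector. RH cannot average in this way, because later decisions inside the current window will use tables that have not yet arrived.

### 4.1 Lower and Upper Bounds

**Theorem 4.1 (Lower Bound for Receding-Horizon Planning).** *Suppose $K\ge2$, $|\mathcal A|\ge3$, $|\mathcal S|\ge CK\Lambda$, and $\varepsilon\Lambda^4\le c\gamma^KH$. Then*
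$$B^{\rm RH}_\varepsilon\ \ge\ c\,\frac{|\mathcal S|\,\gamma^{2K}H^3}{\varepsilon^2\Lambda^6}.$$
*The bound holds on a class with a single, known base MDP, in which every predicted row has at most $C\Lambda$ nonzero entries.*

The accuracy range is the largest possible up to the factor $\Lambda^4$ and a constant. If $\varepsilon\ge\gamma^KH$, optimizing the first window is already $\varepsilon$-optimal and requires no stored bits.

Fix $K$ and $\gamma$, and take $\varepsilon=2^{-a|\mathcal S|}$ for a small constant $a>0$. Then BF needs $O(|\mathcal S|^2)$ bits and RH needs $2^{\Omega(|\mathcal S|)}$. Consequently, no RH representation has polynomially many coordinates of $O(\Lambda)$ bits each, as the BF value vector does.

**Theorem 4.2 (Upper Bound for Receding-Horizon Planning).** *Let $0<\varepsilon\le\gamma^K$. Any class of RH models whose tables have at most $\ell$ nonzero entries has description length $\widetilde O(\ell\gamma^{2K}H^3/\varepsilon^2)$. If $K=2$, then $B^{\rm RH}_\varepsilon=\widetilde O(|\mathcal S|H^3/\varepsilon^2)$ for arbitrary tables.*

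With three actions, the hard class of Theorem 4.1 has $\ell=O(|\mathcal S|\Lambda)$, so the two bounds match on it for every $K$. The proofs are in Appendices B.3 and C.3.

### 4.2 The Value of Frequent Updates

A small policy might still collect a useful part of the gain from more frequent predictions. The next theorem rules this out in the worst case, even when the gain is a nearly constant fraction of the value range.

**Theorem 4.3 (Small Policies Lose the Gain over Block Feedback).** *Let $K=2$, $|\mathcal A|=3$, and $|\mathcal S|\ge C\log_2H$. There are a base MDP, a state $s_0$, and a distribution over table laws such that*
$$\mathbb E\big[V^*_{\rm RH}(s_0)-V^*_{\rm BF}(s_0)\big]\ge\frac{cH}{\log_2H}.$$
*If an RH policy $\pi$ is selected, with knowledge of the table law, from a fixed set of at most $2^{|\mathcal S|H}$ policies, then*
$$\mathbb E\big[V^\pi(s_0)-V^*_{\rm BF}(s_0)\big]\le\frac1{100}\,\mathbb E\big[V^*_{\rm RH}(s_0)-V^*_{\rm BF}(s_0)\big].$$

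See Appendix B.4 for the proof.

## 5 Conclusion

The low-dimensional Bellman representation gives a small policy under block feedback with full coverage. If some actions are uncovered, or if the window advances every period, two steps of prediction can force a policy to be as large as its training set. The model storage in BF–BOLA is therefore necessary, and its compact value representation does not extend to receding-horizon planning.

Some cases remain open. For RH with $K\ge3$ and dense tables, our bounds differ by a factor of up to $\widetilde O(|\mathcal S||\mathcal A|)$. The upper bounds cover a smaller accuracy range than the lower bounds. Finally, our constructions use dependence among predicted rows, so they do not settle the special case of independent rows.

## Appendix Roadmap

Appendix A proves an information bound and the BF lower bound. Appendix B constructs the RH instance and proves Theorems 4.1 and 4.3. Appendix C proves the upper bounds.

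## A Lower Bound for Block Feedback

### A.1 Preliminaries

Both constructions hide a vector of signs in the model and use predictions to ask random linear queries about it.

**Lemma A.1 (Random-query bound).** *Let $\theta$ be uniform on $\{\pm1\}^D$, let $\Xi$ be independent of $\theta$, and let $O$ take at most $2^b$ values. Let $w\in\{0,\pm1\}^D$ be independent of $(\theta,\Xi,O)$, with exactly $d$ nonzero entries and $\mathbb E[ww^\top]=(d/D)\,\mathrm{Id}$. Then, for every function $e=e(\Xi,O,w)\in[-1,1]$,*
$$\mathbb E\,|\langle w,\theta\rangle|\ge\tfrac12\sqrt d,\qquad \mathbb E\,[e\langle w,\theta\rangle]\le\sqrt{2db/D}.$$

*Proof.* The variable $\langle w,\theta\rangle$ is a sum of $d$ independent signs. Its second moment is $d$ and its fourth moment is at most $3d^2$. Hölder's inequality gives $\mathbb E|\langle w,\theta\rangle|\ge\sqrt{d/3}$.

Let $\bar\theta=\mathbb E[\theta\mid\Xi,O]$, and let $\mathsf I$ denote mutual information in nats. Pinsker's inequality and the independence of the coordinates give
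$$\mathbb E\|\bar\theta\|_2^2\le2\sum_j\mathsf I(\theta_j;\Xi,O)\le2\,\mathsf I(\theta;O\mid\Xi)\le2b.$$
Hence
$$\mathbb E[e\langle w,\theta\rangle]=\mathbb E[e\langle w,\bar\theta\rangle]\le\big(\mathbb E\langle w,\bar\theta\rangle^2\big)^{1/2}\le\sqrt{2db/D}.\qquad\square$$

Both constructions also use the same rewards. There are absorbing states $g_+$ and $g_-$ with rewards $1$ and $0$. All other states have reward $1/2$. A trajectory first entering $g_\pm$ at time $t$ has return $H/2\pm\gamma^tH/2$, and a trajectory never absorbed has return $H/2$. Unused states lead to $g_-$.

### A.2 Proof of Theorem 3.1

**Step 1. Construct the models.** Set
$$p=\Big\lfloor\frac{|\mathcal S|}6\Big\rfloor,\quad T=\min\{\lfloor4H\rfloor,p\},\quad d=\min\Big\{\Big\lfloor\Big(\frac H{3000\varepsilon}\Big)^2\Big\rfloor,\Big\lfloor\frac pT\Big\rfloor\Big\},\quad n=Td.$$
The hypotheses ensure $p\ge2^{10}$, $T\ge8$, and $d\ge1$. If $d=\lfloor p/T\rfloor$, then $n\ge p/2$. Otherwise $T=\lfloor4H\rfloor$ and $n\ge cH^3/\varepsilon^2$. In both cases,
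$$c\min\{|\mathcal S|,H^3/\varepsilon^2\}\le n\le p.\tag{1}$$

Fix a covered action $a^\circ$, and let $m=\max\{1,\lfloor|\mathcal A\setminus\mathcal A^-|/2\rfloor\}$. Choose disjoint pairs $(a_j^0,a_j^1)$, $j\in[m]$, of uncovered actions. If only one action is uncovered, take it as $a_1^1$ and put $a_1^0=a^\circ$.

Give pair $j$ a tag $\tau^j\in\{\pm1\}^p$ such that $\langle\tau^j,\tau^{j'}\rangle\le p/2$ for $j\ne j'$. Two random tags violate this with probability at most $e^{-p/8}$, so such tags exist when $m\le e^{p/16}$.

The model is indexed by signs $\theta_{u,j,i}$ with $(u,j,i)\in[p]\times[m]\times[n]$, so $D=pmn$. Besides $g_\pm$, it has decision states $x_u$, probe states $y_{i,\pm}$, and tag states $y'_{l,\pm}$ with $l\in[p]$. This uses at most $5p+2\le|\mathcal S|$ states.

At $x_u$, an action of pair $j$ behaves as follows.

- With probability $2/T$, it draws $l\in[p]$ uniformly and moves to $y'_{l,\tau^j_l}$.
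- Otherwise it draws $i\in[n]$ uniformly. Action $a_j^1$ moves to $y_{i,\theta_{u,j,i}}$, and $a_j^0$ moves to $y_{i,\pm}$ with a fair sign.

If $a_1^0$ is covered, every table reports this same row for it.

Partition $[n]$ into $T$ cells of size $d$. Each table independently draws a triple $(u,j,v)$ with independent components. The indices $u\in[p]$ and $j\in[m]$ are uniform. The vector $v\in\{0,\pm1\}^n$ has independent fair signs on a uniformly chosen cell and is zero elsewhere. Under $a^\circ$, the table prescribes, for each sign $\zeta$,
$$y'_{l,\zeta}\to g_{\zeta\tau^j_l},\qquad y_{i,\zeta}\to\begin{cases}g_{\zeta v_i},&v_i\ne0,\\ x_u,&v_i=0.\end{cases}$$
All remaining actions at nonabsorbing states lead to $g_-$. We may assume that policies never use them, since replacing them cannot lower the return in any model. The table law does not depend on $\theta$, and it is exact when at least two actions are uncovered.

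**Step 2. Express the value round by round.** Start at $x_{u_0}$ with $u_0$ uniform. Round $t$ consists of periods $2t$ and $2t+1$. For $t\ge1$, its decision state is indexed by the component $u_t$ of table $2t-1$. Let $(j_t,v_t)$ be the last two components of table $2t+1$.

Let $w_t\in\{0,\pm1\}^D$ equal $v_t$ on the coordinates $(u_t,j_t,\cdot)$ and vanish elsewhere. It determines $(u_t,j_t,v_t)$ and satisfies $\mathbb E[w_tw_t^\top]=(d/D)\,\mathrm{Id}$.

Use the same random draws for all actions within a round. The event $E_t$ of reaching round $t$ then depends on neither the policy nor $\theta$, and it is independent of $w_t$. Its probability is $(1-\lambda)^t$, where
$$\lambda=2/T+(1-2/T)/T\in[2/T,3/T].$$
If the policy plays $a_j^e$ in round $t$, the probability of entering $g_+$ minus that of entering $g_-$, given the tables, is
$$Y_t=\frac2T\cdot\frac{\langle\tau^j,\tau^{j_t}\rangle}p+\Big(1-\frac2T\Big)\frac{e\,\langle v_t,\theta_{u_t,j,\cdot}\rangle}n .$$
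With $\beta=\gamma^2(1-\lambda)$, the value averaged over $u_0$ is therefore
$$\frac H2+\frac{\gamma^2H}2\sum_{t\ge0}\beta^t\,\mathbb E[Y_t\mid E_t].\tag{2}$$

If $j\ne j_t$, each of the two terms in $Y_t$ is at most $1/T$. Writing $e_t$ for the indicator of playing $a^1_{j_t}$, we obtain
$$Y_t\le\frac2T+\Big(1-\frac2T\Big)\frac{e_t\langle w_t,\theta\rangle}n,\tag{3}$$
with equality when $j=j_t$.

**Step 3. Bound the gain from a short description.** Let $\theta$ be uniform, and let the policy be selected as a function of $\theta$ from a set of size $2^B$. Fix $t$ and condition on $E_t$.

Let $\Xi$ contain the policy's random seed, the transition draws of earlier rounds, $u_0$, and all table components, excluding those that form $w_t$. Let $O$ contain the policy's index and the $tm$ signs $\theta_{u_s,j,i_s}$ for $s<t$ and $j\in[m]$, where $i_s$ is the probe index drawn in round $s$.

The history and $e_t$ are functions of $(\Xi,O,w_t)$. Since $E_t$ is determined by $\Xi$, the independence conditions of Lemma A.1 hold given $E_t$. Thus
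$$\mathbb E[e_t\langle w_t,\theta\rangle\mid E_t]\le\sqrt{2d(B+tm)/D}.\tag{4}$$

**Step 4. Compare with a policy that knows $\theta$.** Call a round *informed* if its two periods lie in the same block. In an informed round, the comparison policy plays pair $j_t$ with $e_t=\mathbf 1\{\langle w_t,\theta\rangle>0\}$. By symmetry and Lemma A.1, it achieves $\mathbb E[e_t\langle w_t,\theta\rangle\mid E_t]\ge\sqrt d/4$.

In any other round, $(j_t,v_t)$ is unobserved and $\mathbb Ev_t=0$. A fixed action then maximizes the conditional mean of $Y_t$, and the comparison policy plays it.

Round $t$ is uninformed exactly when $K$ divides $2t+1$. Since $K\ge2$, round $0$ is informed and no two consecutive rounds are uninformed. Informed rounds therefore carry at least half of $\sum_t\beta^t$.

The weights $(1-\beta)\beta^t$ give $t$ a mean of at most $T$, and $Tm/D\le1/p$. Combining (2)–(4) with Jensen's inequality, the expected loss is at least
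$$\frac{\gamma^2H}2\cdot\frac{(1-2/T)\sqrt d}{n(1-\beta)}\left[\frac18-\sqrt{\frac{2B}D+\frac2p}\right].$$

If $B\le2^{-10}D$, the bracket is at least $1/16$. Also, $1-\beta\le2/H+3/T\le11/T$. The expected loss is then at least $H/(2816\sqrt d)>\varepsilon$, so the selected policy fails to be $\varepsilon$-optimal for some $\theta$. Hence $B^{\rm BF}_\varepsilon\ge2^{-10}pmn$. Since $pm\ge c|\mathcal U|$, (1) completes the proof. $\square$

## B Lower Bounds for Receding-Horizon Planning

### B.1 Construction

Let $p=\lceil|\mathcal S|/4\rceil$, let $T=2^m\in[H,2H)$, and let $d=2^k$ be chosen later. Put $L=k+3$ and $R=3L(m+1)$. The table law is indexed by signs $\theta_{u,q,i}$ with $u\in[p]$, $q\in\{\pm1\}^m$, and $i\in\{\pm1\}^k$. Thus $D=pTd$.

**Words and queries.** Each table is generated from a word and an independent query. The *word* is the sign vector
$$z=\big(1,\ q,\ i,\ \zeta,\ (\zeta\theta_{u,q,i})_{u\in[p]}\big),$$
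where $q$, $i$, and $\zeta\in\{\pm1\}$ are independent and uniform. The *query* is a uniform tuple $(u,q^*,\mathcal I,\chi)$ with $u\in[p]$, $q^*\in\{\pm1\}^m$, $\mathcal I\subseteq[k]$, and $\chi\in\{\pm1\}$.

We identify the query with the vector $w$ whose nonzero entries are
$$w_{u,q^*,i}=\chi\prod_{j\in\mathcal I}i_j,\qquad i\in\{\pm1\}^k.$$
Orthogonality of characters gives $\mathbb E[ww^\top]=(d/D)\,\mathrm{Id}$, and the sign $\chi$ gives $\mathbb Ew=0$.

For a query and a word, let $\Delta$ be the Hamming distance between $q$ and $q^*$. We call $\Delta=0$ a *match*. Let $h\in\{0,\dots,L-1\}$ count the negative entries among $(i_j)_{j\in\mathcal I}$, $\chi\zeta$, and $\zeta\theta_{u,q,i}$. Averaging over the word gives
$$\mathbb E_z\big[\mathbf 1\{\Delta=0\}(-1)^h\big]=\frac{\langle w,\theta\rangle}{Td}.\tag{5}$$

**Exits.** Each query defines the functions
$$F_\star(z)=\frac{2L+h-3L\Delta}R,\qquad F_l(z)=\frac{2L+l-3L\Delta}R,\quad l=-1,\dots,L.$$
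Both $h$ and $\Delta$ are sums of terms $(z_1\pm z_j)/2$, where $z_1=1$. Each function is therefore a linear form $\sum_j\alpha_jz_j$ with $\sum_j|\alpha_j|\le(3L+3Lm)/R=1$. Its coefficients depend only on the query.

Introduce states $y_{j,\pm}$ for each coordinate of the word. Under every action, a table with word $z$ sends $y_{j,\pm}$ to $g_{\pm z_j}$. The *row of a form* puts mass $|\alpha_j|$ on $y_{j,\operatorname{sign}\alpha_j}$ and splits the remaining mass equally between $y_{1,+}$ and $y_{1,-}$. Following this row and then a table with word $z$ leads to an absorbing state whose expected sign is the value of the form at $z$.

**Decisions.** The initial state $s_0$ leads to a selection state $o$. At $o$, the policy chooses $e\in\{\pm1\}$, and an index $j$ is drawn uniformly from $\{0,\dots,L-1\}$. If $(-1)^j=e$, the next state is $x_{j-1}$ or $x_{j+1}$ with equal probability. Otherwise it is $x_j$. These probabilistic rows are the same in every table.

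Let $x_l$ be the resulting state. For integers $h$ and $j$,
$$\max(h,j-1)-2\max(h,j)+\max(h,j+1)=\mathbf 1\{h=j\}.$$
Consequently, for each fixed $h\in\{0,\dots,L-1\}$,
$$\mathbb E[\max(h,l)\mid e]=\frac1L\sum_{j=0}^{L-1}\max(h,j)+\frac{1+e(-1)^h}{4L}.\tag{6}$$

At $x_l$, the policy may return to $o$, take exit $\star$, or take exit $l$. An exit consists of $K-2$ deterministic moves along a path reserved for it, followed by one move according to the row of its form. That row uses the query of the table in force at the time of the move. For $K=2$, it is the row of the exit action itself. Actions have no effect along the paths, and surplus actions duplicate existing ones.

The construction has $2p+O(KL+m)$ states, and each row has $O(L+m)$ nonzero entries. Every coordinate of $z$ except the first is a fair sign. The mean table, and hence the base MDP, does not depend on $\theta$.

### B.2 Value Bounds

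Round $t$ has a selection $e_t$ at time $2t+1$ and an exit decision at time $2t+2$. An exit in this round uses the query $w_t$ of table $2t+K$ and the word $z_t$ of table $2t+K+1$. It is absorbed at time $2t+K+2$. Thus the selection sees $w_t$ but not $z_t$. The exit decision sees both, but no word of a later round.

Let $E_t$ be the event that no round before $t$ is a match, and put $\beta=\gamma^2(1-1/T)$.

**Lemma B.1 (Value formula).** *For each $\theta$, there is a number $V^0_\theta$ such that every RH policy satisfies*
$$V^\pi(s_0)\le V^0_\theta+\frac{\gamma^{K+2}H}{8LRTd}\sum_{t\ge0}\beta^t\,\mathbb E[e_t\langle w_t,\theta\rangle\mid E_t].$$
*Here $e_t$ is the selection the policy would make if all earlier rounds had returned to $o$. Equality holds for policies that wait for the first match and then take the better exit.*

*Proof.* Define $l_t$ along the same continued trajectory, and let $Y_t=\max\{F_\star(z_t),F_{l_t}(z_t)\}$, using query $w_t$. At a match, $Y_t\in[2L/R,3L/R]$. Otherwise $Y_t\le0$. If the policy exits in round $\tau$, then
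$$V^\pi(s_0)\le\frac H2+\frac{\gamma^{K+2}H}2\,\mathbb E[\gamma^{2\tau}Y_\tau],$$
where the integrand is zero for $\tau=\infty$. Equality holds if it takes the better exit.

We claim that replacing $\tau$ by the first match $\tau^*$ cannot decrease this expectation. On $\{\tau<\tau^*\}$, we have $Y_\tau\le0\le Y_{\tau^*}$. The event $\{\tau>\tau^*=t\}$ is determined at time $2t+2$. Given the history then, each later round matches with probability $1/T$. The conditional mean of $\gamma^{2\tau}Y_\tau$ on this event is at most
$$\gamma^{2t}\cdot\frac{\gamma^2}{1-\gamma^2}\cdot\frac{3L}{RT}\le\gamma^{2t}\frac{3L}{2R}\le\gamma^{2t}Y_t,$$
because $\gamma^2/(1-\gamma^2)\le H/2\le T/2$. This proves the claim.

Finally,
$$\mathbb E[\gamma^{2\tau^*}Y_{\tau^*}]=\sum_t\beta^t\,\mathbb E\big[Y_t\mathbf 1\{\text{round }t\text{ matches}\}\mid E_t\big].$$
Condition on the history through the selection $e_t$. By (5) and (6), the conditional mean of the integrand is
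$$\psi(\theta,w_t)+\frac{e_t\langle w_t,\theta\rangle}{4LRTd}$$
for a function $\psi$ that does not depend on the policy. Collecting $H/2$ and the terms in $\psi$ into $V^0_\theta$ proves the lemma. $\square$

**Lemma B.2 (Gain from a description).** *Let $\theta$ be uniform, and let $\pi$ be selected as a function of $\theta$ from a set of at most $2^B$ policies. There is a number $G\ge\gamma^KH/(160LR\sqrt d)$, independent of this selection, such that*
$$\mathbb E[V^*_{\rm RH}(s_0)-V^0_\theta]\ge\frac G2,\qquad \mathbb E[V^\pi(s_0)-V^0_\theta]\le G\sqrt{\frac{2B}D+\frac{2(2T+K+1)}{Td}}.$$

*Proof.* Take
$$G=\frac{\gamma^{K+2}H}{8LRT\sqrt d\,(1-\beta)}.$$
Its lower bound follows from $1-\beta\le2/H+1/T\le5/T$. For the first inequality, use $e_t=\operatorname{sign}\langle w_t,\theta\rangle$ in the equality case of Lemma B.1 and apply Lemma A.1.

For the second, fix $t$ and condition on $E_t$. The policy has seen $2t+K+1$ tables, each displaying $p$ signs of $\theta$. Let $O$ consist of these signs and the policy's index. Let $\Xi$ consist of the policy's seed, the random draws at $o$ in earlier rounds, the triples $(q,i,\zeta)$ of these tables, and all their queries except $w_t$.

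Then $e_t$ is a function of $(\Xi,O,w_t)$, and $E_t$ is determined by $\Xi$. Lemma A.1 applies with $b=B+p(2t+K+1)$. The weights $(1-\beta)\beta^t$ give $t$ a mean of at most $T$, so Lemma B.1 and Jensen's inequality give the result. $\square$

### B.3 Proof of Theorem 4.1

Let $d$ be the largest power of two not exceeding
$$\big(10^{-5}\gamma^KH/(\varepsilon\Lambda^3)\big)^2.$$
For small enough $c$, the accuracy condition gives $d\ge256\Lambda$. We also have $k\le2\log_2(H/\varepsilon)\le2\Lambda-2$ and $m\le\Lambda+1$. Hence $L\le3\Lambda$ and $LR\le81\Lambda^3$. The construction fits in $|\mathcal S|\ge CK\Lambda$ states and has the stated sparsity.

Since $\gamma^K\ge\varepsilon/H$, we have $K\le H\ln(H/\varepsilon)\le T\Lambda$. Therefore
$$\frac{2T+K+1}{Td}\le\frac{4\Lambda}d\le\frac1{64}.$$
If $B\le D/64$, Lemma B.2 gives an expected loss of at least
$$\frac G4\ge\frac{\gamma^KH}{51840\,\Lambda^3\sqrt d}>\varepsilon.$$
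Thus $B^{\rm RH}_\varepsilon\ge pTd/64\ge c|\mathcal S|\gamma^{2K}H^3/(\varepsilon^2\Lambda^6)$. $\square$

### B.4 Proof of Theorem 4.3

Take $K=2$ and $d=2^{20}$. The construction fits in $|\mathcal S|\ge C\log_2H$ states, and $G\ge cH/\log_2H$.

Every BF policy is an RH policy, so Lemma B.1 applies to it. Under BF, the selection at time $2t+1$ is the last decision of its block and does not see $w_t$. Since $\mathbb Ew_t=0$, every term of the sum in Lemma B.1 vanishes. The exit decision begins a new block and sees both $w_t$ and $z_t$, so BF attains equality. Hence $V^*_{\rm BF}(s_0)=V^0_\theta$.

By Lemma B.2, the expected gain of RH over BF is at least $G/2$. For $B\le|\mathcal S|H\le4pT$, the same lemma bounds the expected gain of $\pi$ by $G\sqrt{8/d+8/d}=G/256$. The ratio is at most $1/128$. $\square$

## C Upper Bounds

### C.1 Proof of Proposition 3.1

With no coverage, store an optimal action for each state. With full coverage, store $V^*$ to accuracy $\varepsilon/(2H)$. Backward induction through the observed block then recovers the optimal augmented action values to the same accuracy (Lu et al., 2026, Section 3).

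For $K=1$, also store the best uncovered action at each state and its rounded action value. Neither depends on the prediction. In the last two cases, the decoder finds an action within $\varepsilon/H$ of optimal at every augmented state, so its total loss is at most $\varepsilon$. $\square$

### C.2 A Sampling Lemma for Both Protocols

We use the following result, which builds on Bousquet et al. (2020).

**Lemma C.1 (Lu et al., 2026, Lemma D.2).** *Let $f$ be a function with values in $[-M,M]$ that depends on $N$ i.i.d. samples. Suppose replacing one sample changes $f$ uniformly by at most $\kappa$. Write $\widehat{\mathbb E}f$ for its average over these samples, and $\mathbb Ef$ and $\operatorname{Var}f$ for its moments at a fresh sample. For $\lambda\ge1$, with probability at least $1-4e^{-\lambda}$,*
$$|\widehat{\mathbb E}f-\mathbb Ef|\le C\Big[\sqrt{\lambda\operatorname{Var}f/N}+\big(M/N+\kappa\log(2N)\big)\lambda\Big].$$

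Under BF, a *sample* $\xi$ contains one next state from every uncovered row, and we set $K_0=0$. Under RH, a sample is a table drawn from $\nu$, and we set $K_0=K$. Write $\Gamma=\gamma^{K_0}H$.

Given $N$ samples, form an empirical augmented MDP. Under BF, it uses the empirical uncovered rows and the true law $\mu$. Under RH, it draws each newly revealed table uniformly from the samples. Let $Q$ and $W=\max_aQ$ be its optimal action-value and value functions, defined at all augmented states.

**Lemma C.2 (Sampled policies).** *Let $0<\eta\le\Gamma/H$. For some $N=\widetilde O(\Gamma^2H/\eta^2)$, every model has a list of $N$ samples with the following property. Any policy that always chooses an action within $\eta/H$ of maximizing $Q$ is $22\eta$-optimal in the true model.*

*Proof.* We combine the stability method of Lu et al. (2026) with a total-variance argument in the style of Azar et al. (2013). Subtracting the value of the initial window will give the factor $\gamma^{2K}$ under RH.

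For $X=(s,\omega)$, let $f_{X,a}(\xi)$ be $\gamma$ times the expected next value of $W$ when sample $\xi$ is used. Explicitly,
$$f_{X,a}(\xi)=\begin{cases}\gamma\,\mathbb E[W(\xi(s,a),\omega')\mid\omega],&\text{BF, } a\text{ uncovered},\\[2pt] \gamma\sum_{s'}\sigma_0(s'\mid s,a)\,W(s',\sigma_1,\dots,\sigma_{K-1},\xi),&\text{RH, }\omega=(\sigma_0,\dots,\sigma_{K-1}).\end{cases}$$
For a covered action under BF, $f_{X,a}$ is constant in $\xi$. We have $Q=r+\widehat{\mathbb E}f$, while the true Bellman backup of $W$ is $r+\mathbb Ef$. Put $\delta=|\widehat{\mathbb E}f-\mathbb Ef|$ and $v=\operatorname{Var}f$.

**Step 1. Bound the range and sensitivity.** Under RH, the best expected discounted reward over the next $j\le K$ periods depends only on the state and the first $j$ tables of the window. The function $W$ exceeds it by an amount in $[0,\gamma^jH]$.

Taking $j=K-1$ shows that $f_{X,a}$ lies in an interval of length $\Gamma$ that does not depend on the samples. The same is immediate under BF. In particular, $\delta\le\Gamma$.

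Replacing one sample changes the empirical backup of $W$ by at most $\Gamma/N$. By contraction, it changes $W$, and hence $f_{X,a}$, by at most $\Gamma H/N$.

**Step 2. Fix the samples.** Let $\lambda=\ln(4|\mathcal S||\mathcal A|\Gamma H/\eta)$ and $\bar H=\lceil H\lambda\rceil$. Apply Lemma C.1 after subtracting the left endpoint of the interval in Step 1. Since $\eta\le\Gamma/H$, we have $\Gamma H^2/\eta\le\Gamma^2H/\eta^2$. Thus a choice $N=\widetilde O(\Gamma^2H/\eta^2)$ ensures
$$\delta(X,a)\le\frac\eta\Gamma\sqrt{\frac{v(X,a)}{\bar H}}+\frac\eta H\tag{7}$$
with probability at least $1-4e^{-\lambda}$, for each fixed $(X,a)$.

Call $\omega$ bad if (7) fails for some $(s,a)$. Each $\omega$ is bad with probability at most $\eta/(\Gamma H)$. The law of $\omega_t$ depends on neither the policy nor the initial state. By Fubini's theorem, we can fix samples for which
$$\sum_t\gamma^t\,\mathbb P(\omega_t\text{ is bad})\le\eta/\Gamma.$$

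Run any policy in the true model from any initial state. Write $\delta_t,v_t$ for the values at $(X_t,a_t)$, and let $\mathrm{gap}_t=W(X_t)-Q(X_t,a_t)\ge0$. Define
$$\mathcal E=\mathbb E\sum_t\gamma^t\delta_t,\qquad\mathcal G=\mathbb E\sum_t\gamma^t\mathrm{gap}_t,\qquad\mathcal V=\mathbb E\sum_t\gamma^{2t}v_t.$$
Bad values of $\omega_t$ contribute at most $\eta$ to $\mathcal E$. So do the times $t\ge\bar H$. Applying (7) and Cauchy–Schwarz to the remaining terms gives
$$\mathcal E\le3\eta+(\eta/\Gamma)\sqrt{\mathcal V}.\tag{8}$$

**Step 3. Bound the total variance.** For $t<K_0$, let $J_t(s)$ be the best expected reward from $s$ over periods $t,\dots,K_0-1$, discounted to time $t$, given the initial window. Put $J_t=0$ for $t\ge K_0$. By Step 1,
$$Z_t:=\gamma^t\big(W(X_t)-J_t(s_t)\big)\in[0,\Gamma].$$

Let $\mathbb E_t$ condition on the history through $a_t$, and write $r_t=r(s_t,a_t)$. The definitions give
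$$W(X_t)\le r_t+\gamma\mathbb E_tW(X_{t+1})+\mathrm{gap}_t+\delta_t,$$
$$J_t(s_t)\ge r_t+\gamma\mathbb E_tJ_{t+1}(s_{t+1})-\mathbf 1\{t\ge K_0\}.$$
Hence
$$Z_t-\mathbb E_tZ_{t+1}\le\rho_t:=\gamma^t\big(\mathrm{gap}_t+\delta_t+\mathbf 1\{t\ge K_0\}\big).$$

Now condition $Z_{t+1}$ further on the newly revealed table under RH, or on the next state after an uncovered action under BF. Its conditional mean is $\gamma^tf_{X_t,a_t}$ plus a term known at time $t$. For covered actions under BF, $v_t=0$. In all cases,
$$\gamma^{2t}v_t\le\operatorname{Var}_t(Z_{t+1})\le\mathbb E_tZ_{t+1}^2-Z_t^2+2\Gamma\rho_t.$$
Summing and using $\mathbb E\sum_t\rho_t=\mathcal G+\mathcal E+\Gamma$ yields
$$\mathcal V\le3\Gamma^2+2\Gamma(\mathcal G+\mathcal E)\le\big(2\Gamma+\tfrac12(\mathcal G+\mathcal E)\big)^2.$$

**Step 4. Compare policies.** Substituting into (8) and using $\eta\le\Gamma$ gives $\mathcal E\le10\eta+\mathcal G$. Telescoping the Bellman residuals gives
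$$\big|V^\pi(s)-\mathbb EW(X_0)+\mathcal G\big|\le\mathcal E.$$
Every policy therefore has value at most $\mathbb EW(X_0)+10\eta$. A policy as in the statement has $\mathcal G\le\eta$, so its value is at least $\mathbb EW(X_0)-12\eta$. $\square$

### C.3 Proofs of Theorems 3.2 and 4.2

Apply Lemma C.2 with $\eta=\varepsilon/22$. It suffices to store enough information to compute $Q$ within $\eta/(2H)$ at every augmented state, since the resulting greedy policy satisfies the lemma.

**Block feedback.** Store each empirical uncovered row either as $N$ next states or as $|\mathcal S|$ counts. This takes $\widetilde O(|\mathcal U|\min\{|\mathcal S|,N\})$ bits. Also store the block-start value $W$, averaged over $\mu$, to accuracy $\eta/(2H)$ at every state. Backward induction through the observed block recovers $Q$ to the same accuracy. Since $N=\widetilde O(H^3/\varepsilon^2)$, this proves Theorem 3.2.

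**Receding horizon, general $K$.** Store the $N$ tables, rounding each row to a probability vector within $\ell_1$ distance $\eta/(2H^3)$ without enlarging its support. This takes $\widetilde O(\ell N)$ bits.

Identify the stored tables by their indices. The rounded and unrounded empirical MDPs then have the same states and rewards, and their transition rows differ by at most $\eta/(2H^3)$ in $\ell_1$. Their action values differ by at most $H^2\cdot\eta/(2H^3)=\eta/(2H)$. Since $N=\widetilde O(\gamma^{2K}H^3/\varepsilon^2)$, this proves the first claim of Theorem 4.2.

**Receding horizon, $K=2$.** Let $\xi^1,\dots,\xi^N$ be the sampled tables, and put $U(s,\sigma)=N^{-1}\sum_iW(s,\sigma,\xi^i)$. The empirical Bellman equations read
$$Q(s,\sigma_0,\sigma_1,a)=r(s,a)+\gamma\sum_{s'}\sigma_0(s'\mid s,a)\,U(s',\sigma_1),$$
$$U(s,\sigma)=\frac1N\sum_{i=1}^N\max_a\Big\{r(s,a)+\gamma\sum_{s'}\sigma(s'\mid s,a)\,U(s',\xi^i)\Big\}.$$
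Thus $Q$ is determined by the $N$ vectors $U(\cdot,\xi^i)\in[0,H]^{\mathcal S}$, and the dependence is nonexpansive in the infinity norm. Storing these vectors to accuracy $\eta/(2H)$ takes $\widetilde O(|\mathcal S|N)$ bits, which proves the second claim. $\square$
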